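# AN ELEMENTARY PROOF OF THE RATE OF MULTI-TASK MULTI-KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task multi-kernel (MTMK) logistic regression selects a few kernels from a large dictionary and shares them among many classification tasks. It was proposed as a model of Contrastive Language-Image Pretraining (CLIP), with a convergence rate derived from empirical process theory. In this paper, we give a short and self-contained proof of that rate. After a change of norm in each Reproducing Kernel Hilbert Space (RKHS), the two random quantities in the analysis become averages of bounded vectors in a Hilbert space. One inequality, which we prove in a few lines from the concavity of the square root, controls both. No entropy bound, symmetrization, contraction, truncation or Talagrand inequality is needed. The proof holds for every number of tasks, and it gives a sharper rate under a smaller penalty.

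## 1 INTRODUCTION

CLIP, due to Radford et al. [14], embeds images and text in a common space by training on inner products. The paper *CLIP as Multi-Task Multi-Kernel Learning* [1] models this training as the choice of $d$ kernels out of $M$ candidates, shared by $T$ binary tasks with $n$ samples each. Its main theorem [1, Theorem 6.1] states that a group-penalized logistic estimator satisfies

$$\frac1T\sum_{t=1}^T\|\widehat f_t-f_t^*\|_{L_2(\Pi)}^2=O_{\mathbb P}\left(\frac{d}{n^{1/(1+s)}}\Big(1+\frac{\log M}{\sqrt T}\Big)\right),$$

where $s\in(0,1)$ measures the complexity of the RKHSs.

The proof in [1] imports two uniform deviation bounds from Suzuki & Sugiyama [17], which rest on entropy estimates and Talagrand's inequality. It combines the tasks by truncation, a fourth-moment estimate and Bernstein's inequality. It then proves a cone condition and estimates four error terms.

Our approach is to give each RKHS $\mathcal H_m$ the Hilbert norm

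$$|g|_m^2=\|g\|_{L_2(\Pi)}^2+n^{-1/(1+s)}\|g\|_{\mathcal H_m}^2 .$$

The associated feature map $\psi_m$ is bounded and has second moment at most one in every direction. The noise is an average of multiples of $\psi_m$, and the gap between empirical and population inner products is an average of centered tensors $\psi_m\otimes\psi_l$. Our contributions are as follows:

- We prove the theorem of [1] without invoking any result from the literature. The probabilistic tools are Markov's inequality, the union bound and $e^x\le1+x+x^2$ for $|x|\le1$.

- We cover every $T\ge1$. The failure probability in [1, Theorem E.5] contains the term $Mn^{-s/(1+s)}\exp(-\frac12(T^{1/2}\wedge n^{1/2}T^{1/4}))$. This term diverges when $T$ is fixed and $M=n$, a case that the theorem allows. Our failure probability is at most $2/n$.

- The same argument shows that a smaller penalty gives the rate $d\,n^{-1/(1+s)}+d\log M/(nT)$.

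### 1.1 RELATED LITERATURE

One line of work treats sparse multiple kernel learning and additive models with a single task [10; 12; 15; 17]. The closest papers are Koltchinskii & Yuan [10] and Suzuki & Sugiyama [17]. The former covers the logistic loss without a sup-norm assumption, using symmetrization, contraction and Talagrand's inequality. The latter supplies the two-event scheme, one event for the noise and one for the design, that both [1] and we follow. We know of no proof of the multi-task theorem other than the one in [1].

A second line concerns sparse linear models. Our deterministic step is the basic inequality of the Lasso and the group Lasso [5; 11]. Passing from the empirical to the population norm through the largest entry of the difference of two Gram matrices is a device found in van de Geer & Bühlmann [18]. Here the entries are cross-covariance operators, which Bach [4] used to study multiple kernel learning.

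A third line analyzes kernel ridge regression through regularized norms and Hilbert-valued averages [6; 16]. Fischer & Steinwart [8] bound the regularized feature map by a sup-norm condition, as we do. The statement of our concentration lemma is not new: up to constants it follows from Bousquet's form of Talagrand's inequality [3], and Janz [9] gives related martingale bounds. Our proof follows the idea of Pinelis [13] of tracking a smooth function of the norm one summand at a time. The function we track is a square-root potential of the kind used in online learning [2; 7].

### 1.2 NOTATION

We write $[N]=\{1,\dots,N\}$ and $\sigma(z)=1/(1+e^{-z})$, and we abbreviate $\|\cdot\|_{L_2(\Pi)}$ to $\|\cdot\|_2$. The sup-norm is $\|g\|_\infty=\sup_x|g(x)|$. For a function $g_t$ attached to task $t$, the empirical norm is $\|g_t\|_n^2=\frac1n\sum_{i=1}^ng_t(x_{ti})^2$. The numbers $d\ge1$, $M$ and $T$ may depend on $n$, while the constants in the assumptions do not.

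## 2 MULTI-TASK MULTI-KERNEL LOGISTIC REGRESSION

In this section, we recall the model and the estimator of [1]. Let $\mathcal H_1,\dots,\mathcal H_M$ be RKHSs with measurable kernels $k_1,\dots,k_M$. For an array $f=(f_{mt})$ with $f_{mt}\in\mathcal H_m$, put $f_t=\sum_mf_{mt}$. The observations $(x_{ti},y_{ti})$, $t\in[T]$, $i\in[n]$, are independent, with $x_{ti}\sim\Pi$, $y_{ti}\in\{-1,1\}$ and

$$\mathbb P(y_{ti}=1\mid x_{ti})=\sigma(f_t^*(x_{ti})).$$

There is a set $I_0\subset[M]$ of size $d$ such that $f_{mt}^*=0$ for all $m\notin I_0$ and all $t$. The objective is

$$
\begin{aligned}
L(f)={}&\frac1n\sum_{t=1}^T\sum_{i=1}^n\log\big(1+e^{-y_{ti}f_t(x_{ti})}\big)+\lambda_1\sum_{m=1}^M\sqrt{\sum_{t=1}^T\|f_{mt}\|_n^2}\\
&+\lambda_2\sum_{m=1}^M\sqrt{\sum_{t=1}^T\|f_{mt}\|_{\mathcal H_m}^2}+\lambda_3\sum_{m=1}^M\sum_{t=1}^T\|f_{mt}\|_{\mathcal H_m}^2 .
\end{aligned}\tag{2.1}
$$

The factor $1/n$ is not displayed in equation (3.2) of [1], but it is present in both the algorithm and the proof there (equations (B.2) and (E.1) of [1]).

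The estimator $\widehat f$ minimizes $L$ over

$$\mathcal F=\Big\{f:\ \sum_{m=1}^M\|f_{mt}\|_{\mathcal H_m}\le B\ \text{ for all }t\in[T]\Big\},$$

where $B$ is a sufficiently large constant. We use only that $\widehat f\in\mathcal F$ and $L(\widehat f)\le L(f^*)$.

## 3 ASSUMPTIONS

In this section, we list the assumptions of [1] that we need, under their original names.

**Assumption 3.1** (Bounded Kernel). Each $\mathcal H_m$ is separable, and $k_m(x,x)\le1$ for all $x$.

By the reproducing property, $\|g\|_\infty\le\|g\|_{\mathcal H_m}$ for $g\in\mathcal H_m$. Hence $\|f_t\|_\infty\le B$ for $f\in\mathcal F$.

**Assumption 3.2** (Union Bound Assumption). For some constant $C_\beta$ and every $t$, we have $\sum_m\|f_{mt}^*\|_{\mathcal H_m}\le C_\beta$.

We take $B\ge C_\beta$, so that $f^*\in\mathcal F$.

**Assumption 3.3** (Sup-norm Assumption). There are constants $s\in(0,1)$ and $C_1>0$ such that $\|g\|_\infty\le C_1\|g\|_2^{1-s}\|g\|_{\mathcal H_m}^s$ for all $m$ and all $g\in\mathcal H_m$.

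The last assumption limits the dependence among the spaces. Let $\kappa$ be the largest number such that $\|\sum_{m\in I_0}g_m\|_2^2\ge\kappa\sum_{m\in I_0}\|g_m\|_2^2$ for all $g_m\in\mathcal H_m$. Let $\rho$ be the smallest nonnegative number such that $|\langle g,h\rangle_{L_2(\Pi)}|\le\rho\|g\|_2\|h\|_2$ for all $g\in\sum_{m\in I_0}\mathcal H_m$ and $h\in\sum_{m\notin I_0}\mathcal H_m$.

**Assumption 3.4** (Incoherence Assumption). For some constant $\gamma>0$, we have $(1-\rho^2)\kappa\ge\gamma$.

As in [1], the constant in the rate depends on this quantity.

We do not use the two remaining hypotheses of [1], namely the Spectral Assumption and the bound $\|f_{mt}^*\|_{\mathcal H_m}\ge c$ for $m\in I_0$. Together with Assumption 3.2, the latter would force $d\le C_\beta/c$. Our proof allows $d$ to grow.

## 4 MAIN RESULT

In this section, we state the convergence rate and comment on its proof. Part (i) below is Theorem 6.1 of [1].

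**Theorem 4.1.** Let Assumptions 3.1–3.4 hold, and suppose that

$$\frac{d\log M}{\sqrt n}+\frac{d}{n^{(1-s)/(2(1+s))}}=o(1).\tag{4.1}$$

Let $C$ be a sufficiently large constant. Take $\lambda_2=\lambda_1n^{-1/(2(1+s))}$, and take $\lambda_3=Cn^{-1/(1+s)}$ or $\lambda_3=0$.

(i) If $\lambda_1=C\sqrt{(T+\sqrt T\log M)/n^{1/(1+s)}}$, then

$$\frac1T\sum_{t=1}^T\|\widehat f_t-f_t^*\|_{L_2(\Pi)}^2=O_{\mathbb P}\left(\frac{d}{n^{1/(1+s)}}\Big(1+\frac{\log M}{\sqrt T}\Big)\right).$$

(ii) If $\lambda_1=C\sqrt{T/n^{1/(1+s)}+(\log M)/n}$, then

$$\frac1T\sum_{t=1}^T\|\widehat f_t-f_t^*\|_{L_2(\Pi)}^2=O_{\mathbb P}\left(\frac{d}{n^{1/(1+s)}}+\frac{d\log M}{nT}\right).$$

In (ii), the first term is the cost of estimating $d$ functions per task. The second is the cost of finding the active kernels, and it is spread over all $nT$ observations. For $T=1$ this is the rate of [10]. Formally setting $s=0$ gives the rate of Lounici et al. [11] for linear models.

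Both parts follow from the finite-sample Theorem B.3, whose proof is short for two reasons. First, we treat the $i$th observations of all tasks as a single random vector. Its length grows like $\sqrt T$, but its variance in any fixed direction is at most one, and in Lemma C.1 the factor $\log M$ multiplies only that variance. So no separate argument is needed to combine the tasks.

Second, we do not ask that the design be well behaved in every task, which would restrict $T$. The tasks where it fails are few, and they can be deleted from the objective at negligible cost. Sections A–C contain the complete proof.

## 5 CONCLUSION

The MTMK rate follows from the group Lasso basic inequality and two applications of one elementary bound for averages in a Hilbert space. The argument places no condition on the number of tasks, and under a smaller penalty it reduces the cost of kernel selection to $d\log M/(nT)$.

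## A INCOHERENCE

Assumption 3.4 enters only through the following known inequality [10, Proposition 1; 17, Lemma 1].

**Lemma A.1.** For all $g_m\in\mathcal H_m$, we have $\gamma\sum_{m\in I_0}\|g_m\|_2^2\le\|\sum_{m=1}^Mg_m\|_2^2$.

*Proof of Lemma A.1.* With $g=\sum_{m\in I_0}g_m$ and $h=\sum_{m\notin I_0}g_m$,

$$\|g+h\|_2^2\ge\|g\|_2^2-2\rho\|g\|_2\|h\|_2+\|h\|_2^2\ge(1-\rho^2)\|g\|_2^2\ge\gamma\sum_{m\in I_0}\|g_m\|_2^2 .\qquad\square$$

## B PROOF OF MAIN RESULT

We first fix the parameters

$$\delta=n^{-1/(2(1+s))},\qquad\beta=C_1\delta^{-s}=C_1\sqrt n\,\delta,\qquad u=2\log(nM),\qquad\eta=\frac{7\beta^2+u}{\sqrt n}.$$

Since $\log n\le\frac{1+s}{s}n^{s/(1+s)}\le\frac2s\,n\delta^2$, we have

$$\frac un\le\frac4s\Big(\delta^2+\frac{\log M}n\Big),\qquad \eta\le\Big(7C_1^2+\frac4s\Big)\Big(\frac1{n^{(1-s)/(2(1+s))}}+\frac{\log M}{\sqrt n}\Big).\tag{B.1}$$

Let $\mu$ be any number with

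$$\mu\ge C_0\sqrt{T\delta^2+\frac{\log M}n},\qquad C_0=12C_1+\frac{16}{\sqrt s}.\tag{B.2}$$

For $g\in\mathcal H_m$, put $|g|_m^2=\|g\|_2^2+\delta^2\|g\|_{\mathcal H_m}^2$. We extend each of the norms $|\cdot|_m$, $\|\cdot\|_n$ and $\|\cdot\|_{\mathcal H_m}$ to families $\boldsymbol g=(g_t)$ indexed by tasks by summing squares. For example, $|\boldsymbol g|_m^2=\sum_t|g_t|_m^2$.

Define the noise $\epsilon_{ti}=\sigma(f_t^*(x_{ti}))-\mathbb I\{y_{ti}=1\}$, so that $|\epsilon_{ti}|\le1$ and $\mathbb E[\epsilon_{ti}\mid x_{ti}]=0$. Call task $t$ *regular* if, for all $m,l\in[M]$, $g\in\mathcal H_m$ and $h\in\mathcal H_l$,

$$\Big|\frac1n\sum_{i=1}^ng(x_{ti})h(x_{ti})-\int gh\,\mathrm d\Pi\Big|\le\eta\,|g|_m|h|_l .\tag{B.3}$$

We work on the two events

$$
\begin{aligned}
\mathcal E_1&=\Big\{\Big|\frac1n\sum_{t=1}^T\sum_{i=1}^n\epsilon_{ti}g_t(x_{ti})\Big|\le\frac\mu4|\boldsymbol g|_m\ \text{ for all }m\in[M]\text{ and }\boldsymbol g\in(\mathcal H_m)^T\Big\},\\
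\mathcal E_2&=\{\text{at most }T/n\text{ tasks are not regular}\}.
\end{aligned}
$$

The next two theorems are proved in Section C.

**Theorem B.1.** If $\eta\le1$, then $\mathbb P(\mathcal E_1)\ge1-1/n$.

**Theorem B.2.** If $\eta\le1$, then $\mathbb P(\mathcal E_2)\ge1-1/n$.

On these events the argument is deterministic.

**Theorem B.3.** Let Assumptions 3.1–3.4 hold, let $\mu$ satisfy (B.2), and suppose that for some $K\ge1$,

$$\mu\le\lambda_1\le K\mu,\qquad\mu\delta\le\lambda_2\le K\mu\delta,\qquad0\le\lambda_3\le K\delta^2 .$$

There are constants $c_*,C_*>0$, depending only on $B,\gamma,K$, such that if $d\eta\le c_*$, then with probability at least $1-2/n$,

$$\sum_{t=1}^T\|\widehat f_t-f_t^*\|_2^2\le C_*\,d\mu^2 .$$

*Proof of Theorem B.3.* We will choose $c_*\le1/2$, so $\eta\le1/2$ and it suffices to argue on $\mathcal E_1\cap\mathcal E_2$. The symbol $\lesssim$ hides constants depending only on $B,\gamma,K$. Put $r=\sqrt d\,\mu$ and $\Delta=\widehat f-f^*$. Let $R$ be the set of regular tasks and $J$ the number of other tasks. Then

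$$J\le T/n\le T\delta^2\le\mu^2\le r^2 .\tag{B.4}$$

**(Removal of the irregular tasks)** For $S\subset[T]$, let $L_S$ be the objective (2.1) with every sum over $t$ restricted to $S$. All terms are nonnegative and the square root is subadditive, so

$$L_R(\widehat f)\le L(\widehat f)\le L(f^*)\le L_R(f^*)+L_{R^c}(f^*).$$

Since $f^*\in\mathcal F$ is supported on $d$ kernels, (B.4) gives

$$L_R(\widehat f)-L_R(f^*)\le J\log(1+e^B)+d(\lambda_1+\lambda_2)B\sqrt J+\lambda_3B^2J\lesssim r^2 .\tag{B.5}$$

Also $\sum_{t\notin R}\|\Delta_t\|_2^2\le4B^2J\lesssim r^2$. From now on, all families are indexed by $t\in R$. Write $\boldsymbol\Delta_m=(\Delta_{mt})_{t\in R}$, define $\widehat{\boldsymbol f}_m$ and $\boldsymbol f_m^*$ likewise, and set

$$D^2=\sum_{t\in R}\|\Delta_t\|_2^2,\quad D_n^2=\sum_{t\in R}\|\Delta_t\|_n^2,\quad A=\sum_{m=1}^M|\boldsymbol\Delta_m|_m,\quad A_0=\sum_{m\in I_0}|\boldsymbol\Delta_m|_m .$$

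It remains to show that $D\lesssim r$.

**(The basic inequality)** We bound the three parts of $L_R(\widehat f)-L_R(f^*)$ from below.

For $y=\pm1$, the function $z\mapsto\log(1+e^{-yz})$ has derivative $\sigma(z)-\mathbb I\{y=1\}$, and its second derivative is at least $e^{-B}/4$ on $[-B,B]$. Apply Taylor's theorem, and then apply $\mathcal E_1$ to each $\boldsymbol\Delta_m$ extended by zero. The loss contributes at least

$$\frac{e^{-B}}8D_n^2+\sum_{m=1}^M\frac1n\sum_{t\in R}\sum_{i=1}^n\epsilon_{ti}\Delta_{mt}(x_{ti})\ge\frac{e^{-B}}8D_n^2-\frac\mu4A .$$

Next let $p_m(\boldsymbol g)=\lambda_1\|\boldsymbol g\|_n+\lambda_2\|\boldsymbol g\|_{\mathcal H_m}$. Taking $l=m$ and $h=g$ in (B.3) and summing over $t\in R$ gives

$$\tfrac12|\boldsymbol g|_m^2\le\|\boldsymbol g\|_n^2+\delta^2\|\boldsymbol g\|_{\mathcal H_m}^2\le\tfrac32|\boldsymbol g|_m^2,\qquad\text{hence}\qquad\frac\mu2|\boldsymbol g|_m\le p_m(\boldsymbol g)\le2K\mu|\boldsymbol g|_m .$$

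The difference $p_m(\widehat{\boldsymbol f}_m)-p_m(\boldsymbol f_m^*)$ equals $p_m(\boldsymbol\Delta_m)$ for $m\notin I_0$, and it is at least $-p_m(\boldsymbol\Delta_m)$ for $m\in I_0$. So the group penalties contribute at least $\frac\mu2(A-A_0)-2K\mu A_0$.

Finally, the ridge penalty contributes at least $-\lambda_3TB^2\ge-KB^2r^2$. Adding the three bounds and using (B.5), we obtain

$$D_n^2+\mu A\lesssim\mu A_0+r^2 .$$

By the Cauchy–Schwarz inequality, Lemma A.1 and $\sum_m\|\Delta_{mt}\|_{\mathcal H_m}\le2B$,

$$A_0^2\le d\sum_{t\in R}\sum_{m\in I_0}\big(\|\Delta_{mt}\|_2^2+\delta^2\|\Delta_{mt}\|_{\mathcal H_m}^2\big)\le d\Big(\frac{D^2}\gamma+4B^2T\delta^2\Big)\lesssim d\,(D+r)^2 .$$

Therefore, for some $C_2\ge1$ depending only on $B,\gamma,K$,

$$D_n^2\le C_2\,r(D+r),\qquad A\le C_2\sqrt d\,(D+r).\tag{B.6}$$

**(Passage to the population norm)** Expand $\Delta_t^2=\sum_{m,l}\Delta_{mt}\Delta_{lt}$ and apply (B.3) to each product. The Cauchy–Schwarz inequality in $t$ and (B.6) give

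$$D^2\le D_n^2+\eta\sum_{m,l}\sum_{t\in R}|\Delta_{mt}|_m|\Delta_{lt}|_l\le D_n^2+\eta A^2\le C_2\,r(D+r)+C_2^2\,d\eta\,(D+r)^2 .$$

Choose $c_*=1/(8C_2^2)$. If $D>r$, the right side is at most $2C_2rD+D^2/2$. Thus $D\le4C_2r$ in all cases. $\square$

*Proof of Theorem 4.1.* By (B.1) and (4.1), $d\eta\to0$. Take $C\ge C_0$, $\mu=\lambda_1$ and $K=C$. Condition (B.2) is immediate in case (ii). It holds in case (i) because $\delta^2\sqrt T\ge1/n$. For large $n$, Theorem B.3 bounds the average error by $C_*d\lambda_1^2/T$ with probability at least $1-2/n$. This is the stated rate in both cases. $\square$

The three penalties may also carry different large constants in place of $C$. In that case take $\mu=\min(\lambda_1,\lambda_2/\delta)$ and enlarge $K$.

## C PROOF OF THEOREM B.1 AND THEOREM B.2

Both theorems come from the following lemma.

**Lemma C.1.** Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a separable real Hilbert space, and let $b,v>0$. Suppose that $\|\xi_i\|\le b$, and that $\mathbb E\langle w,\xi_i\rangle^2\le v\|w\|^2$ for every $w$. For $0<u\le\sqrt n$, with probability at least $1-e^{-u}$,

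$$\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\le\frac{3b}{\sqrt n}+2\sqrt{\frac{vu}n}.$$

*Proof of Lemma C.1.* Let $\Phi(z)=\sqrt{nb^2+\|z\|^2}$ and $S_i=\xi_1+\dots+\xi_i$, with $S_0=0$. By the concavity of the square root,

$$\Phi(S_i)\le\Phi(S_{i-1})+\frac{2\langle S_{i-1},\xi_i\rangle+\|\xi_i\|^2}{2\Phi(S_{i-1})}\le\Phi(S_{i-1})+W_i+\frac b{2\sqrt n},$$

where $W_i=\langle S_{i-1}/\Phi(S_{i-1}),\xi_i\rangle$. Summing over $i$ gives

$$\|S_n\|\le\Phi(S_n)\le\frac32b\sqrt n+\sum_{i=1}^nW_i .$$

The vector $S_{i-1}/\Phi(S_{i-1})$ has norm at most one. So, given $\xi_1,\dots,\xi_{i-1}$, the variable $W_i$ is centered, is bounded by $b$, and has variance at most $v$. For $0<\theta\le1/b$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ and successive conditioning give $\mathbb E\exp(\theta\sum_iW_i)\le e^{n\theta^2v}$.

Take $1/\theta=b+\sqrt{nv/u}$. By Markov's inequality, with probability at least $1-e^{-u}$,

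$$\sum_{i=1}^nW_i\le n\theta v+\frac u\theta\le2\sqrt{nvu}+bu .$$

Since $bu\le b\sqrt n$, the lemma follows. $\square$

We now introduce the feature maps. Let $\mathcal G_m$ be the space $\mathcal H_m$ with the norm $|\cdot|_m$, and let $\langle\cdot,\cdot\rangle_m$ be its inner product. This norm is equivalent to $\|\cdot\|_{\mathcal H_m}$, so $\mathcal G_m$ is a separable Hilbert space. By Assumption 3.3,

$$|g(x)|\le C_1\delta^{-s}\|g\|_2^{1-s}\big(\delta\|g\|_{\mathcal H_m}\big)^s\le\beta|g|_m .$$

Hence evaluation at $x$ is represented by a vector $\psi_m(x)\in\mathcal G_m$. For $X\sim\Pi$ and $g\in\mathcal G_m$,

$$\langle g,\psi_m(x)\rangle_m=g(x),\qquad|\psi_m(x)|_m\le\beta,\qquad\mathbb E\langle g,\psi_m(X)\rangle_m^2=\|g\|_2^2\le|g|_m^2 .\tag{C.1}$$

In both proofs below we use $u=2\log(nM)$. The hypothesis $\eta\le1$ ensures that $u\le\sqrt n$.

*Proof of Theorem B.1.* Fix $m$, and consider the vectors

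$$\xi_i=\big(\epsilon_{ti}\psi_m(x_{ti})\big)_{t\in[T]}\in(\mathcal G_m)^T,\qquad i\in[n].$$

They are independent and centered, and their norms are at most $\beta\sqrt T$. The summands of $\langle\boldsymbol g,\xi_i\rangle=\sum_t\epsilon_{ti}g_t(x_{ti})$ are independent and centered, so

$$\mathbb E\langle\boldsymbol g,\xi_i\rangle^2\le\sum_{t=1}^T\|g_t\|_2^2\le|\boldsymbol g|_m^2 .$$

Apply Lemma C.1 with $b=\beta\sqrt T$ and $v=1$. By (B.1) and (B.2), with probability at least $1-e^{-u}$,

$$\Big|\frac1n\sum_{i=1}^n\xi_i\Big|_m\le3C_1\delta\sqrt T+2\sqrt{\frac un}\le\frac\mu4 .$$

Taking the inner product with $\boldsymbol g$ gives the inequality in $\mathcal E_1$ for this $m$. A union bound over $m$ gives $\mathbb P(\mathcal E_1^c)\le Me^{-u}\le1/n$. $\square$

*Proof of Theorem B.2.* Fix $t,m,l$. We work in the Hilbert space of Hilbert–Schmidt operators $U:\mathcal G_l\to\mathcal G_m$, where $\langle U,g\otimes h\rangle_{\rm HS}=\langle g,Uh\rangle_m$ and $\|g\otimes h\|_{\rm HS}=|g|_m|h|_l$. Put

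$$\xi_i=\psi_m(x_{ti})\otimes\psi_l(x_{ti})-\mathbb E\big[\psi_m(X)\otimes\psi_l(X)\big],$$

so that $\|\xi_i\|_{\rm HS}\le2\beta^2$. Let $(e_j)$ be an orthonormal basis of $\mathcal G_m$. Bounding the variance by the second moment and using (C.1), we get

$$\mathbb E\langle U,\xi_i\rangle_{\rm HS}^2\le\beta^2\,\mathbb E|U\psi_l(X)|_m^2=\beta^2\sum_j\mathbb E\langle U^*e_j,\psi_l(X)\rangle_l^2\le\beta^2\sum_j|U^*e_j|_l^2=\beta^2\|U\|_{\rm HS}^2 .$$

Apply Lemma C.1 with $b=2\beta^2$ and $v=\beta^2$. With probability at least $1-e^{-u}$,

$$\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|_{\rm HS}\le\frac{6\beta^2+2\beta\sqrt u}{\sqrt n}\le\frac{7\beta^2+u}{\sqrt n}=\eta .$$

Taking the inner product with $g\otimes h$ gives (B.3) for this pair $(m,l)$. By a union bound over pairs, task $t$ fails to be regular with probability at most $M^2e^{-u}=n^{-2}$. The expected number of such tasks is at most $T/n^2$, and Markov's inequality gives $\mathbb P(\mathcal E_2^c)\le1/n$. $\square$
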